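# Minimax Regret of Anonymous Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymity, a common requirement in systems with many users, restricts a learner to rewards that are summed over groups of at least $C$ users who received the same arm. Esfandiari, Mirrokni and Schneider (2022) showed that sublinear regret is possible in this model, but left the optimal rate undetermined. Aggregation can be written as linear interference, in the sense of Xu, Lu and Song (2024), whose matrix the learner can randomize at no cost. With $N\ge 2C$ users, $K$ arms and $T$ rounds, and with every arm optimal for at least $U$ users, we prove that the minimax regret is
$$\min\Big\{NT,\ N\sqrt{CKT}+K^{1/3}(CMT)^{2/3}\Big\},\qquad M=\min\{N,K(C-U)_+\},$$
up to logarithmic factors. A polynomial-time algorithm attains this rate. In particular, $\sqrt T$ regret is possible exactly when $U\ge C$, and anonymity then costs a factor $\sqrt C$. We also treat unknown $U$ and adversarial rewards.

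## 1 Introduction

Many online systems must personalize their decisions without observing any single user's response. The learner may assign arms individually, but it receives feedback only as totals over sufficiently large groups. Standard bandit algorithms do not apply, because every observation mixes the rewards of users with different preferences.

In advertising, for instance, a measurement service may report the conversions for an advertisement only when enough people have seen it. An advertisement that suits a few people can then be evaluated only by also showing it to others.

A similar situation arises when an employer offers several benefit programs and sees satisfaction scores only for groups above a minimum size. Popular programs are easy to assess, whereas small ones may produce no report.

Esfandiari et al. (2022) formalized this setting as *anonymous bandits*. Finding its optimal regret is difficult for two reasons.

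**First**, individual means must be recovered from group totals. Comparing a group with and without one member isolates that member, but wastes most of what each total says about the others. **Second**, learning shrinks the groups. As users discard an arm, its audience may approach $C$, and its members become hard to tell apart. Committing these users to the arm then takes them away from other arms, whose audiences shrink in turn.

To our knowledge, the minimax rate has remained open. Our contributions are the following.

- We determine the minimax regret in all five parameters $N,K,C,U,T$, up to logarithmic factors, for $N\ge2C$.
- For $U\ge C+1$, we improve the known bound $\widetilde O(NC\sqrt{\alpha KT})$, where $\alpha$ can be as large as $K$, to $\widetilde O(N\sqrt{CKT})$. The same rate holds at $U=C$, whereas $U=C-1$ forces regret of order $T^{2/3}$.
- For $U<C$, we find the coefficient of $T^{2/3}$. It stops growing with $N$ once $N\ge K(C-U)$.
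- We show that knowledge of $U$ is unnecessary away from the threshold and necessary at it. We also extend the rate $N\sqrt{CKT}$ to adversarial rewards when the comparator gives each arm at least $2C$ users.

## 2 Related Work

### 2.1 Anonymous and Aggregated Feedback

The closest work is Esfandiari et al. (2022). They combine batched bandit algorithms with leave-one-out differences, which use order $C$ rounds to give each user one estimate with variance of order $C$. For $U\ge C+1$ their regret is $\widetilde O(NC\sqrt{\alpha KT})$, with $\alpha$ of order $\max\{1,KC/U\}$. Without an assumption on $U$, they obtain a $T^{2/3}$ bound proportional to $N$. They also prove lower bounds, including the necessity of the exponent $2/3$ in that case, but polynomial gaps remain.

Reducing variance by measuring many quantities together goes back to weighing designs (Hotelling, 1944). Rejwan and Mansour (2020) use this principle for top-$k$ bandits with summed feedback, where every action yields an observation. Pike-Burke et al. (2018) study a different kind of anonymity, in which one player's rewards are aggregated over time.

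Our elimination step is standard (Auer and Ortner, 2010). The tradeoff behind $T^{2/3}$ rates is familiar from partial monitoring (Bartók et al., 2014).

### 2.2 Bandits with Interference

Xu et al. (2024) study contextual bandits in which the outcomes of a round are a known matrix times the vector of individual payoffs, plus noise. By exchanging two sums, they show that the total reward depends on this matrix only through its column sums. Decisions therefore separate across units, and the rest of the matrix enters only through the transformed covariates used for estimation. A simple case of this separation holds in our setting.

In that paper, and in work on network interference such as Agarwal et al. (2024) and Wang et al. (2026), the environment supplies the interference. Here the learner chooses it, subject to a constraint that depends on the assignment.

## 3 Problem Formulation

There are $N$ users, $K\ge2$ arms and an anonymity level $C\ge2$. In round $t\le T$, the learner assigns an arm $A_{ti}$ to each user $i$. It also selects disjoint *groups*, each consisting of at least $C$ users assigned to one arm. Users may be left out of all groups. User $i$ earns a reward $R_{ti}$ with mean $\mu_{iA_{ti}}$, and the learner observes only
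$$Y_{tG}=\sum_{i\in G}R_{ti}\qquad\text{for each selected group }G.$$

Let $\Delta_{ia}=\max_b\mu_{ib}-\mu_{ia}$. For an assignment $\pi:[N]\to[K]$, write $\Delta(\pi)=\sum_i\Delta_{i\pi(i)}$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\Delta_{iA_{ti}}.$$

To express this as interference, set $W_{t,ij}=1/|G|$ when $i$ and $j$ lie in the same group $G$. Set $W_{t,ii}=1$ for ungrouped users, and let all other entries be zero. The learner sees the grouped coordinates of $W_tR_t$. Every column sum $\omega_{tj}=\sum_iW_{t,ij}$ equals one, so the identity of Xu et al. (2024) reads
$$\sum_i(W_tR_t)_i=\sum_j\omega_{tj}R_{tj}=\sum_jR_{tj}.$$
Given the assignment, the choice of $W_t$ thus has no effect on reward. It only determines the transformed covariates, which here are the group indicators. We choose them at random so that each total informs us about all its members.

### 3.1 Offline Estimation

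Let $\iota=2\log(2NT)$. Fix an arm $a$, a set $P$ of more than $C$ users and an accuracy $\epsilon\in(0,1]$. Define
$$s=\min\{|P|-C,\ C\},\qquad n=\Big\lceil\frac{40C^2\iota}{s\epsilon^2}\Big\rceil\le\frac{41C^2\iota}{s\epsilon^2}.\tag{1}$$

The procedure $\mathrm{Probe}(a,P,\epsilon)$ first divides $P$ into blocks. It uses one block if $|P|<4C$, and blocks with sizes in $[2C,4C)$ otherwise. For $n$ rounds it assigns all of $P$ to $a$. In each round it draws a fresh uniform $C$-subset of every block as a group.

For $i\in P$, let $\bar Y_i^{\rm in}$ be the average total of $i$'s block over the rounds in which $i$ was drawn. Let $\bar Y_i^{\rm out}$ be the average over the other rounds. These are the fitted values from regressing the total on the $i$th transformed covariate. The estimate is
$$\widehat\mu_{ia}=\bar Y_i^{\rm in}-\frac{C-1}{C}\,\bar Y_i^{\rm out},\tag{2}$$
and is set to zero if either average is empty.

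### 3.2 Online Algorithm

The algorithm receives an integer $U\in[0,N/K]$, a lower bound on the number of users for whom each arm is optimal. Define
$$w=(C-U)_+,\qquad M=\min\{N,Kw\},\qquad \eta=\Big(\frac{KC^2\iota}{MT}\Big)^{1/3},\qquad \epsilon_\ell=2^{-\ell}.$$
If $w=0$, we use the conventions $\eta=\infty$ and $w\eta=M\eta=0$.

Within an epoch, each user is *live* or *settled* and has a candidate set $\mathcal K_i\subseteq[K]$. Each arm is *open* or *closed* and has a set $S_a$ of settled users, called its *stand-ins*. At all times we write
$$Q_a=\{i\text{ live}:a\in\mathcal K_i\},\qquad P_a=Q_a\cup S_a .$$

**Algorithm 1: Elimination with Stand-Ins**

Choose any assignment $\pi_0$. Run the following for epochs $L=1,2,\dots$, stopping after $T$ rounds in total.

1. Make all users live and all arms open. Set $\mathcal K_i=[K]$ and $S_a=\emptyset$.
2. For levels $\ell=1,\dots,L$, let $v_\ell=\min\{C,\ w+C4^{\ell-L}\}$, and call an open arm $a$ *short* if $|P_a|<C+v_\ell$.
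   - **(a) Close.** If $\epsilon_\ell<\eta$, repeat the following while some arm $a$ is short.
     - Record $Z_a=Q_a$ and $q_a=\min\{|Q_a|,(|P_a|-U)_+\}$.
     - Close $a$, settle every $i\in Z_a$, and set $\pi_L(i)=a$.
     - For each open arm $b$, add to $S_b$ any $q_a$ users from $\{i\in Z_a:b\in\mathcal K_i\}$, or all of them if there are fewer.
   - **(b) Probe.** For each open arm $a$ in turn, let $P=P_a$. If $a$ is short, pad $P$ with arbitrary users to size $C+\lceil v_\ell\rceil$. Run $\mathrm{Probe}(a,P,\epsilon_\ell)$, while users outside $P$ follow $\pi_{L-1}$.
   - **(c) Eliminate.** For each live $i$, delete from $\mathcal K_i$ every $a$ with $\widehat\mu_{ia}<\max_{b\in\mathcal K_i}\widehat\mu_{ib}-2\epsilon_\ell$, using this level's estimates.
3. For each live $i$, choose any $\pi_L(i)\in\mathcal K_i$.
4. Play $\pi_{L-1}$ until the epoch has lasted $T_L=\lceil41KLC\iota4^L\rceil$ rounds.

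The algorithm is well defined when $N\ge2C$. Padding needs at most $2C$ users, and live users have only open candidates. Every probe has
$$s\ge v_\ell\ge\max\{w,\ C4^{\ell-L}\}.\tag{3}$$
By (1), each of the at most $KL$ probes therefore lasts at most $41C\iota4^L$ rounds, so they fit in the epoch.

At coarse accuracy the algorithm pays for padding, and at fine accuracy it closes short arms. Closing $a$ may settle users whose best arm is some other $b$. We cannot identify these users, but we can bound their number by $q_a$ and lend that many stand-ins to $b$. This prevents errors from accumulating over successive closures.

## 4 Theory

We first state the assumptions. We then bound the estimation error, the cost of closing arms and the regret, and finish with a matching lower bound. All proofs are in the Appendix.

**Assumption 1.** (Rewards) Each pair $(i,a)$ has a fixed reward distribution that is 1-sub-Gaussian about its mean $\mu_{ia}\in[0,1]$. Draws are independent across users and rounds.

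**Assumption 2.** (Population) $N\ge2C$.

**Assumption 3.** ($U$-batched) Some assignment $\pi^*$ with $\Delta(\pi^*)=0$ gives every arm at least $U$ users.

Assumption 3 is the clustering condition of Esfandiari et al. (2022), with ties allowed. It is vacuous for $U=0$, and it implies Assumption 2 when $U\ge C$. We fix such a $\pi^*$ and call $F_a=\{i:\pi^*(i)=a\}$ the *fans* of $a$.

### 4.1 Tail Bound of the Probe Estimator

**Theorem 4.1.** Under Assumption 1, for every $i\in P$, the estimate returned by $\mathrm{Probe}(a,P,\epsilon)$ satisfies
$$\mathbb P\big(|\widehat\mu_{ia}-\mu_{ia}|>\epsilon\big)\le4e^{-\iota},$$
conditionally on the history before the probe.

**Remark.** With at least $2C$ users, all means are estimated in $O(C\iota/\epsilon^2)$ rounds. Let $\mathcal E$ be the event that all estimates in Algorithm 1 meet their requested accuracy. There are at most $NT$ estimates, so $\mathbb P(\mathcal E^c)\le1/(NT)$.

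### 4.2 The Cost of Closing Arms

**Theorem 4.2.** Suppose Assumptions 1–3 hold, and let $D_L=32M\eta+16N\epsilon_L$. On $\mathcal E$, the following hold throughout epoch $L$.

1. Every live user has $\pi^*(i)\in\mathcal K_i$. During level $\ell$, all candidates of a live user have gap at most $8\epsilon_\ell$.
2. Every open arm $b$ satisfies $|F_b\cap Q_b|+|S_b|\ge U$.
3. Every open arm $b$ satisfies $\sum_{i\in S_b}\Delta_{ib}\le D_L$. If the epoch is completed, then $\Delta(\pi_L)\le D_L+4N\epsilon_L$.

**Remark.** Part 2 says that the stand-ins of an arm make up for its lost fans. The number of users wrongly settled by a closure is therefore at most $|P_a|-U$, however many arms were closed earlier.

### 4.3 Regret Bound

**Theorem 4.3.** Under Assumptions 1–3, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le c_1\Big(\iota N\sqrt{CKT}+\iota^{4/3}K^{1/3}(CMT)^{2/3}\Big),$$
where $c_1$ is a universal constant.

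**Remark.** For $U\ge C$ the second term vanishes. Without anonymity the minimax rate is $N\sqrt{KT}$ for $T\ge K$, so the additional factor is $\sqrt C$, up to logarithms.

### 4.4 Minimax Lower Bound

**Theorem 4.4.** There is a universal $c_2>0$ such that the following holds for all integers $K,C\ge2$, $N\ge2C$, $0\le U\le N/K$ and $T\ge1$. For every algorithm, some $U$-batched instance with Bernoulli rewards has
$$\mathrm{Reg}_T\ge c_2\min\Big\{NT,\ N\sqrt{CKT}+K^{1/3}(CMT)^{2/3}\Big\}.$$

**Remark.** Since regret never exceeds $NT$, Theorems 4.3 and 4.4 determine the minimax rate up to logarithms. The first term follows the argument of Auer et al. (2002) with the noise variance multiplied by $C$, and we claim no novelty for its order. The new part is the dependence of the second term on $N,K,C$ and $U$.

Our instances contain ties. Regret is continuous in the Bernoulli means, so the bound persists if unique best arms are required.

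## 5 Extension to Unknown $U$

**Theorem 5.1.** Suppose Assumptions 1 and 2 hold.

1. Algorithm 1 with input $0$ satisfies the bound of Theorem 4.3, up to a constant, on every $U$-batched instance with $U\le C/2$ or $U\ge2C$.
2. Let $K=2$ and $\rho\ge C$. If an algorithm has regret at most $\rho$ on all $C$-batched instances, then its regret on some $(C-1)$-batched instance is at least $\frac{T}{250}\sqrt{C/\rho}-\rho$.

**Remark.** For fixed $N$ and $C$, regret $\widetilde O(\sqrt T)$ at $U=C$ forces regret $\widetilde\Omega(T^{3/4})$ at $U=C-1$. Hence no algorithm attains both minimax rates.

## 6 Extension to Adversarial Rewards

The contrast in (2) is unbiased because the groups are random. It therefore remains useful when the rewards are not.

**Theorem 6.1.** Let $N\ge2CK$, and let the rewards $r_{t,ia}\in[0,1]$ be arbitrary numbers fixed in advance. Some anonymous algorithm satisfies
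$$\sum_{t,i}r_{t,i\pi(i)}-\mathbb E\sum_{t,i}r_{t,iA_{ti}}\le7N\sqrt{CKT\log K}$$
for every assignment $\pi$ that gives each arm at least $2C$ users.

**Remark.** Applying Theorem 4.4 with $U=2C$ shows that this is optimal up to $\sqrt{\log K}$ for $T\ge CK$.

## 7 Summary

We determined the minimax regret of anonymous bandits up to logarithmic factors, including the exact threshold between the $\sqrt T$ and $T^{2/3}$ regimes. Our results do not settle the logarithmic factors, populations with $C<N<2C$, or adversarial comparators that give some arm fewer than $2C$ users.

# Appendix

## A Proof of Theorem 4.1: the Tail Bound

Let $B$ be the block containing $i$. Then $s\le|B|-C$ and $|B|<4C$.

**Step 1: Count the two kinds of rounds.** The inclusion probability $C/|B|$ and the exclusion probability $(|B|-C)/|B|$ are both at least $s/(4C)$. Also, $ns/(4C)\ge8\iota$. By the Chernoff bound, both kinds of rounds occur at least $ns/(8C)$ times, except with probability $2e^{-\iota}$.

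**Step 2: Condition on the inclusion sequence of $i$.** The block's totals remain independent across rounds. Let $m$ be the average of $\mu_{ja}$ over $j\in B\setminus\{i\}$. A total has mean $\mu_{ia}+(C-1)m$ if $i$ is included, and mean $Cm$ otherwise. Thus (2) is conditionally unbiased whenever both counts are positive.

Given the group, the reward noise is sub-Gaussian with variance proxy $C$. The sum of the sampled means has proxy at most $C/4$, because its moment generating function is bounded by that for sampling with replacement (Hoeffding, 1963, Theorem 4). Each total therefore has proxy $5C/4$.

On the event of Step 1, the estimate has proxy at most
$$\frac{5C}{4}\cdot\frac{16C}{ns}=\frac{20C^2}{ns}.$$
Its error exceeds $\epsilon$ with probability at most $2\exp\{-ns\epsilon^2/(40C^2)\}\le2e^{-\iota}$. ∎

## B Proof of Theorem 4.2: the Cost of Closing Arms

**Step 1: Candidate sets.** On $\mathcal E$, the estimates at level $\ell$ have error at most $\epsilon_\ell$. Step 2(c) therefore retains $\pi^*(i)$, and every retained arm has gap at most $4\epsilon_\ell=8\epsilon_{\ell+1}$. At level 1 all gaps are at most $1\le8\epsilon_1$. This proves Part 1.

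**Step 2: The counting invariant.** Part 2 holds initially by Assumption 3. Elimination preserves it by Part 1. Suppose it holds just before arm $a$ closes. Since $Q_a$ and $S_a$ are disjoint,
$$|Z_a\setminus F_a|=|Q_a|-|F_a\cap Q_a|\le|Q_a|+|S_a|-U=|P_a|-U.$$
Hence
$$|Z_a\setminus F_a|\le q_a.\tag{4}$$
Another open arm $b$ loses the live fans in $F_b\cap Z_a$. There are at most $q_a$ of them by (4), and all have $b\in\mathcal K_i$ by Part 1. Thus $b$ receives at least as many stand-ins as it loses live fans, and Part 2 is preserved.

**Step 3: Sum the gaps.** Let $\ell(a)$ be the level at which $a$ closes, and put
$$D=\sum_{a\text{ closed}}8\epsilon_{\ell(a)}q_a.$$
By (4) and Part 1, the settled users have total gap at most $D$ under $\pi_L$. Each closed arm $a$ adds at most $q_a$ users to $S_b$, each with gap at most $8\epsilon_{\ell(a)}$ on $b$. So $\sum_{i\in S_b}\Delta_{ib}\le D$ as well. Users who remain live after level $L$ have gap at most $4\epsilon_L$.

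It remains to prove $D\le D_L$. An arm closed at level $\ell$ has $\epsilon_\ell<\eta$ and
$$q_a\le w+v_\ell\le2w+C4^{\ell-L}.$$
Since $\epsilon_\ell4^{\ell-L}\le\epsilon_L$, we obtain $D\le16Kw\eta+8KC\epsilon_L$.

If $KC\le2N$, then $Kw\le2M$, which gives $D\le D_L$. Otherwise $U\le N/K<C/2$, so $Kw>N$ and $M=N$. The sets $Z_a$ are disjoint, so $\sum_aq_a\le N$ and $D\le8N\eta\le D_L$. ∎

## C Proof of Theorem 4.3: the Regret Bound

The event $\mathcal E^c$ contributes at most one to the regret, so we work on $\mathcal E$.

**Step 1: Decompose the regret of a round.** In epoch $L$, the users following $\pi_{L-1}$ and the stand-ins being probed together cost at most
$$\Delta(\pi_{L-1})+D_L\le64M\eta+56N\epsilon_L.\tag{5}$$
This follows from Theorem 4.2, and from $\Delta(\pi_0)\le N$ when $L=1$. Fans of the probed arm cost nothing.

Call the remaining members of $P$ *extra*. By Theorem 4.2(2), there are at most $|P|-U$ extra users. If $|P|\le2C$, then (3) bounds this number by $s+w\le2s$. If $|P|>2C$, then $s=C$. In both cases the number is at most $Ns/C$.

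**Step 2: Unpadded probes.** Extra users are live and have gap at most $8\epsilon_\ell$. By (1), their cost over one probe is at most
$$\frac{41C^2\iota}{s\epsilon_\ell^2}\cdot\frac{Ns}{C}\cdot8\epsilon_\ell=328NC\iota2^\ell.$$
Summing over arms and levels gives at most $656NKC\iota2^L$ in epoch $L$.

**Step 3: Padded probes.** Here $|P|\le2C$, so there are at most $2s$ extra users, each with gap at most one. They cost at most $82C^2\iota/\epsilon_\ell^2$ per probe. Padding occurs only when $\epsilon_\ell\ge\eta$. Its total cost in one epoch is therefore at most
$$110KC^2\iota/\eta^2=110M\eta T.$$

**Step 4: Sum over epochs.** Let $\bar L$ be the last epoch started. If $\bar L=1$, then $T=O(KC\iota)$, and the trivial bound $NT$ suffices. Otherwise $T\ge T_{\bar L-1}\ge KC\iota4^{\bar L}$. This implies
$$\bar L\le\iota,\qquad KC\iota2^{\bar L}\le\sqrt{KC\iota T}.$$

Let $t_L\le T_L$ be the number of rounds played in epoch $L$. Since $T_{L+1}\ge4T_L$, we have $\sum_L\sqrt{t_L}\le3\sqrt T$. Also, $T_L\le42KC\iota^24^L$ gives $t_L\epsilon_L\le\iota\sqrt{42KCt_L}$. Adding (5) and Steps 2–3 yields
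$$\mathrm{Reg}_T\le1+168\,\iota N\sqrt{42CKT}+1312N\sqrt{CKT\iota}+(64+110\iota)M\eta T.$$
Finally, $M\eta T=(K\iota)^{1/3}(CMT)^{2/3}$. ∎

## D Proof of Theorem 4.4: the Lower Bound

We use two lemmas. Below, $c$ denotes a positive universal constant that may change between lines.

**Lemma D.1.** Consider a sum of $m\ge C$ independent Bernoulli variables with means in $[1/4,3/4]$. Change one mean from $p$ to $q$, both in this interval. The Kullback–Leibler divergence between the two laws of the sum is at most $16(p-q)^2/C$.

*Proof.* Generate each unchanged variable, of mean $\mu$, as a fair coin with probability $1/2$ and as a Bernoulli$(2\mu-1/2)$ variable otherwise. Reveal the number $J\sim\mathrm{Bin}(m-1,1/2)$ of fair coins and the sum of the variables of the second kind. This can only increase the divergence.

Let $S$ be the remaining sum, and put $x=2S/(J+1)-1$. Relative to $\mathrm{Bin}(J+1,1/2)$, the two laws of $S$ have densities $1+(2p-1)x$ and $1+(2q-1)x$. The second density is at least $1/2$, and $\mathbb Ex^2=1/(J+1)$ under the binomial law. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is thus at most $8(p-q)^2/(J+1)$. Finally, $\mathbb E[1/(J+1)]\le2/m$. ∎

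In the next lemma, an *action* consists of an assignment and a grouping. An *environment* specifies the law of the feedback for each action.

**Lemma D.2.** Fix an algorithm and environments $0,1,\dots,g$, where $g\ge2$. Suppose that:

- each action is declared *right* for at most one $h\in[g]$;
- each action increments a specified subset of counters $o_1,\dots,o_g$ by one;
- the one-round divergence from environment $0$ to environment $h$ is at most $\kappa$ if $o_h$ is incremented, and zero otherwise.

Draw $h$ uniformly from $[g]$ and run the algorithm in environment $h$. With probability at least $3/8$, either at least $T/2$ actions are not right for $h$, or $\sum_ko_k>g/(32\kappa)$.

*Proof.* Stop the transcript at the first action that makes $\sum_ko_k$ exceed $g/(32\kappa)$, before its feedback is seen. Let $\bar o_h$ count the increments in rounds whose feedback is seen. Let $E_h$ be the event that no stop occurs and more than $T/2$ actions are right for $h$. These events are disjoint and are determined by the stopped transcript.

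By the chain rule, the divergence between the stopped laws is at most $\kappa\mathbb E_0\bar o_h$. Pinsker's and Jensen's inequalities give
$$\frac1g\sum_h\mathbb P_h(E_h)\le\frac1g+\sqrt{\frac{\kappa}{2g}\,\mathbb E_0\sum_h\bar o_h}\le\frac12+\frac18 .\qquad∎$$

**Step 1: The $\sqrt T$ term.** Let $u=\max\{1,\lfloor N/K\rfloor\}$, so that $u\ge N/(2K)$. Give each of $\lceil N/4\rceil$ users a favorite arm, uniformly among all choices in which no arm is used more than $u$ times. These users have mean $1/2+\delta$ on their favorites, where $\delta=\frac1{32}\min\{1,\sqrt{CK/T}\}$. All other means are $1/2$.

Every such instance is $U$-batched. Indeed, if $U\ge1$, then $U\le u\le N/K$, and the indifferent users can bring every arm up to $u$ users.

Fix one user $i$ with a favorite, and condition on the other favorites. Fewer than $K/2$ arms are full. The favorite of $i$ is therefore uniform over $g>K/2$ arms, and $g\ge2$. Let environment $0$ make $i$ indifferent. An action is right for $h$, and increments $o_h$, when it assigns $i$ to the $h$th of these arms.

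Lemma D.1 gives $\kappa=16\delta^2/C$, and our choice of $\delta$ ensures $\sum_ho_h\le T\le g/(32\kappa)$. By Lemma D.2, user $i$ has expected regret at least $3\delta T/16$. Summing over users, some instance has
$$\mathrm{Reg}_T\ge c\min\{NT,\ N\sqrt{CKT}\}.\tag{6}$$
This proves the theorem if $U\ge C$. From now on assume $U<C$.

**Step 2: The $T^{2/3}$ term when $N\ge K$.** Define
$$V=\max\big\{U,\min\{\lfloor N/K\rfloor,\lfloor C/2\rfloor\}\big\},\qquad r=\min\{V,C-V\},$$
$$p=V+r,\qquad g=\lfloor p/r\rfloor,\qquad k=\lfloor K/2\rfloor.$$
Then $1\le V<C$ and $KV\le N$. Moreover, $p\le C$, $kp\le N$, $g\ge2$ and $rg\ge p/2$.

We also have $r\ge M/(3K)$. If $V\le C/2$, this holds because $r=V\ge\min\{N/(2K),C/3\}$. Otherwise $V=U$ and $r=w$.

*The instances.* Call $k$ arms *rare*, and give them disjoint *pools* of $p$ users each. Every user has mean $1/2$ on every arm that is not rare. Within each pool, choose $r$ disjoint *cells* of size $g$. Independently select one uniform *defector* in each cell.

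For $\delta\le1/4$, the mean of a rare arm is:

- $1/2-\delta$ for the defectors in its pool;
- $1/2+\delta$ for the other $V$ members of its pool;
- $1/4$ for everyone else.

Each rare arm has $V$ fans. The other $N-kV\ge(K-k)V$ users can be spread over the remaining arms at zero gap. Every instance is thus $U$-batched.

*The information about one cell.* Fix a cell of the rare arm $a$, and condition on all other defectors. Environment $h$ makes member $h$ the defector. An action is right for $h$ if the cell members assigned to $a$ are exactly those other than $h$. Any other action costs the cell's users at least $\delta$.

Order the groups on $a$ by a fixed rule. Increment $o_h$ whenever there is a group on $a$ and $h$ is outside the first one. In environment $0$, the defector is chosen anew in each round. It is the lowest-indexed cell member in the first group on $a$ if there is one, and the lowest-indexed cell member otherwise.

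If $o_h$ is not incremented, every group has the same multiset of means in environments $0$ and $h$. The feedback laws then coincide. Otherwise, at most two groups differ, each in one mean and by $2\delta$. Lemma D.1 gives $\kappa=128\delta^2/C$.

*The price of information.* Suppose $o$ pool members lie outside the first group on $a$. Since $o\le p\le C$, that group contains at least
$$C-p+o\ge oC/p$$
users from outside the pool. Each has gap at least $1/4$. The realized regret is therefore at least $C/(4p)$ times the sum of all counters over all cells.

The realized regret is also at least $\delta$ times the sum, over cells, of the number of actions that are not right. Averaging these two bounds and applying Lemma D.2 to every cell, some instance has
$$\mathrm{Reg}_T\ge\frac{3kr}{16}\min\Big\{\frac{\delta T}{2},\ \frac{C}{4p}\cdot\frac{gC}{4096\,\delta^2}\Big\}\ge c\,kr\min\Big\{\delta T,\ \frac{C^2}{r\delta^2}\Big\}.$$
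Take $\delta=\frac14\min\{1,(C^2/(rT))^{1/3}\}$. Since $k\ge K/3$ and $r\ge M/(3K)$,
$$\mathrm{Reg}_T\ge c\min\{MT,\ K^{1/3}(CMT)^{2/3}\}.\tag{7}$$

**Step 3: The $T^{2/3}$ term when $N<K$.** Now $U=0$ and $M=N$. Let each of $k=\lfloor N/2\rfloor$ users own $g=\lfloor(K-1)/k\rfloor\ge2$ arms, with no arm owned twice. At least one arm is unowned, and all users have mean $1/2$ on unowned arms.

An owned arm has mean $1/4$ for non-owners and $1/2$ for its owner. For each owner independently, raise the owner's mean on one uniformly chosen owned arm to $1/2+\delta$.

Fix an owner, condition on the others, and let environment $0$ omit this owner's increase. An action is right for $h$ if it assigns the owner to the $h$th owned arm. It increments $o_h$ if the owner is also placed in a group. Then $\kappa=16\delta^2/C$.

Each increment requires at least $C-1\ge C/2$ non-owners on that arm, and so costs at least $C/8$. As in Step 2, some instance has
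$$\mathrm{Reg}_T\ge c\,k\min\{\delta T,\ gC^2/\delta^2\}.$$
Take $\delta=\frac14\min\{1,(gC^2/T)^{1/3}\}$. Since $k\ge N/3$ and $kg\ge K/4$, we obtain (7) again.

**Step 4: Combine the bounds.** Write $X=N\sqrt{CKT}$ and $Y=K^{1/3}(CMT)^{2/3}$. If $Y\le MT$, then (6) and (7) give the theorem. If $Y>MT$, then
$$Y^2=\frac{KC^2M^2T^2}{Y}<KC^2MT\le X^2,$$
and (6) alone suffices. ∎

## E Proof of Theorem 5.1: Unknown $U$

**Part 1.** If $U\le C/2$, then $\min\{N,KC\}\le2\min\{N,K(C-U)\}$. Theorem 4.3 with input $0$ gives the claim.

If $U\ge2C$, take $\pi^*$ with $|F_a|\ge2C$ for all $a$. On $\mathcal E$, we have $F_a\subseteq Q_a$ as long as no arm has closed. Hence no arm ever becomes short, and there is neither closing nor padding. All terms involving $\eta$ in Appendices B and C then vanish.

**Part 2.** Let $\delta=\sqrt{C/(512\rho)}\le1/4$, and consider the following $C$-batched Bernoulli instance.

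| Users | Arm 1 | Arm 2 |
|---|---|---|
| $1$ | $1/2+\delta$ | $1/2$ |
| $2$ | $1/2-\delta$ | $1/4$ |
| $3,\dots,C$ | $3/4$ | $1/4$ |
| $C+1,\dots,N$ | $1/4$ | $1/2$ |

Exchanging the arm-1 means of users 1 and 2 gives a $(C-1)$-batched instance in which user 1 prefers arm 2.

The feedback laws differ only when a group on arm 1 contains exactly one of users 1 and 2. Such a group includes a user with index above $C$, whose gap is $1/4$. In the first instance, the expected number of these rounds is thus at most $4\rho$. By Lemma D.1, the divergence between the transcripts is at most $4\rho\cdot128\delta^2/C=1$.

Let $E$ be the event that user 1 receives arm 1 at most $T/2$ times. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}\ge\frac1{2e}.$$
The two regrets therefore sum to at least $T\delta/(4e)\ge\frac{T}{250}\sqrt{C/\rho}$. ∎

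## F Proof of Theorem 6.1: Adversarial Rewards

We use entropic mirror descent for semi-bandits (Audibert et al., 2014), with individual rewards replaced by group contrasts.

**Step 1: A one-round estimator.** Suppose every arm has at least $2C$ assigned users. Split each arm's users uniformly at random into at least two labeled groups, with prescribed sizes in $[C,2C)$. For $i\in G$, let $G'$ be the next group on that arm in cyclic order, and set
$$H_{ti}=Y_{tG}-\frac{|G|-1}{|G'|}Y_{tG'}.$$

Condition on the assignment and on the label of $i$'s group. Then $H_{ti}-r_{t,iA_{ti}}$ is a linear combination of the uniformly permuted rewards $y_1,\dots,y_m$ of the arm's other users. Its coefficients $c_j$ sum to zero and satisfy $\sum_jc_j^2\le6C$. It therefore has mean zero and variance
$$\frac1{m-1}\sum_jc_j^2\sum_j(y_j-\bar y)^2\le3C.$$
Thus $H_{ti}$ is conditionally unbiased, with conditional second moment at most $4C$. Also, $|H_{ti}|\le2C$.

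**Step 2: The algorithm.** Set $\lambda=\sqrt{\log K/(10CKT)}$ and $\gamma=2\lambda CK$. If $\gamma>1/2$, the trivial bound $NT$ proves the theorem. Otherwise let
$$\mathcal X=\Big\{x\in\mathbb R_+^{N\times K}:\ \sum_ax_{ia}=1\ \text{for all }i,\quad \sum_ix_{ia}\ge2C\ \text{for all }a\Big\}.$$
The constraint matrix is totally unimodular, so the vertices of $\mathcal X$ are assignments. Start from $x_{1,ia}=1/K$, which lies in $\mathcal X$.

In round $t$, draw a vertex with mean $p_t=(1-\gamma)x_t+\gamma x_1$, and group the users as in Step 1. Define
$$\widehat r_{t,ia}=\frac{H_{ti}\mathbf 1\{A_{ti}=a\}}{p_{t,ia}},\qquad \widetilde x_{t+1,ia}=x_{t,ia}e^{\lambda\widehat r_{t,ia}}.$$
Let $x_{t+1}$ minimize $\mathcal D(x\|\widetilde x_{t+1})$ over $\mathcal X$, where $\mathcal D(x\|y)=\sum_{i,a}(x_{ia}\log(x_{ia}/y_{ia})-x_{ia}+y_{ia})$.

**Step 3: The regret.** The estimate $\widehat r_t$ is unbiased, and $\lambda|\widehat r_{t,ia}|\le2\lambda CK/\gamma=1$. Let $x$ be the indicator matrix of $\pi$. The projection inequality and $e^z\le1+z+z^2$ for $|z|\le1$ give
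$$\lambda\langle x-x_t,\widehat r_t\rangle\le\mathcal D(x\|x_t)-\mathcal D(x\|x_{t+1})+\lambda^2\sum_{i,a}x_{t,ia}\widehat r_{t,ia}^{\,2}.$$
Since $x_t\le2p_t$, the last sum has expectation at most $8CNK$. Moreover, $\mathcal D(x\|x_1)=N\log K$, and playing $p_t$ in place of $x_t$ costs at most $\gamma N$ per round. The regret is therefore at most
$$\frac{N\log K}{\lambda}+10\lambda CKNT=2\sqrt{10}\,N\sqrt{CKT\log K}\le7N\sqrt{CKT\log K}.\qquad∎$$
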